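# Tuning the Ky Fan Norm Penalty to Dominate Least Squares in Gaussian Regression with Three or More Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Ky Fan (nuclear) norm penalized regression can be tuned so that its prediction risk is below that of least squares for every coefficient matrix. For independent Gaussian errors with a common variance and at least three responses, we show that it can, whatever the design. The tuning parameter solves one monotone equation, and the variance may be estimated from the residuals. The result holds for every norm penalty that is invariant to orthogonal transformations of the responses, including the multi-response group Lasso. For the Ky Fan norm we show that more shrinkage is permitted on well conditioned designs, and we find the exact limit for our rule under orthogonal designs. When the variance is known, a second rule dominates least squares and also attains the usual rank-adaptive risk bound up to an absolute constant. An extension to correlated errors under Bock's trace condition is also given.

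Key words: James–Stein estimate, Ky Fan norm, minimaxity, penalized least squares, tuning parameter.

## 1 Introduction

Consider the multivariate linear model

$$Y = XB + E, \tag{1}$$

where $Y$ is $n\times q$ and $X$ is a fixed design of rank $p\ge1$, with any number of columns. Except in Section 6, the entries of $E$ are independent $\mathcal N(0,\sigma^2)$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, and $\sigma_i(\cdot)$ for the $i$th largest singular value. The risk of an estimate is $R(\widehat B)=\mathbb E|X(\widehat B-B)|^2$. The least squares estimate $\widehat B^{\rm LS}$ is minimax, with constant risk $pq\sigma^2$. We say that an estimate *dominates* it if its risk is strictly smaller for every $B$.

Yuan, Ekici, Lu and Monteiro (2007) proposed to select factors and shrink coefficients at once by bounding the Ky Fan norm $\|B\|_*=\sum_i\sigma_i(B)$. In Lagrange form, and for a general norm $\|\cdot\|$, the estimate is

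$$\widehat B(\lambda)\in\arg\min_B\Big\{\tfrac12|Y-XB|^2+\lambda\|B\|\Big\}. \tag{2}$$

It beat least squares in all of their simulations, which had correlated predictors, although their statistical theory covers only orthogonal designs. They also noted that the group penalty from which they derived it is invariant to orthogonal transformations of the responses. This suggests a question. Can $\lambda$ be chosen so that (2) beats least squares for every $B$ and every $X$, and is the invariance the reason?

Two lines of earlier work bear on this question. The first gives oracle inequalities for (2) (Bunea, She and Wegkamp, 2011; Giraud, 2011; Koltchinskii, Lounici and Tsybakov, 2011; Negahban and Wainwright, 2011). The resulting bound is of order $\kappa\sigma^2(p+q)\operatorname{rank}(B)$, where $\kappa$ is the ratio of the largest to the smallest nonzero eigenvalue of $X'X$. It exceeds the risk of least squares when the rank or $\kappa$ is large. Oracle inequalities for tuning by unbiased risk estimation (Bellec and Zhang, 2021) carry a positive remainder, so they do not give dominance either.

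The second line, going back to James and Stein (1961), gives exact dominance for estimates with an explicit form. Ridge estimates were treated by Strawderman (1978), Casella (1980) and Brown and Zidek (1980), and thresholding rules by Zhou and Hwang (2005). Singular value shrinkage for a normal mean matrix was treated by Efron and Morris (1972), Matsuda and Komaki (2015) and Li, Matsuda and Komaki (2023). In regression, the latter estimates shrink the singular values of $X\widehat B^{\rm LS}$, and in general they do not solve (2). We know of no dominance result for the Ky Fan norm or the group Lasso under a general design, where (2) has no closed form.

In this paper, we answer both parts of the question affirmatively for $q\ge3$. The invariance determines the derivative of the fit along rotations of the responses, and this suffices to control Stein's unbiased risk estimate. The restriction on $q$ is needed for a statement about all designs, since least squares is admissible when $p=1$ and $q\le2$ (Stein, 1956).

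The tuning rule is introduced and analyzed in the next section. Section 3 extends its range for the Ky Fan norm, and Section 4 finds the exact range under orthogonal designs. In Section 5 we combine dominance with adaptation to the rank. Correlated errors are treated in Section 6, and Section 7 discusses what remains open. One technical proof is deferred to the Appendix.

## 2 Tuning

Call the norm in (2) *invariant* if $\|BO\|=\|B\|$ for all $q\times q$ orthogonal $O$. Examples are the Ky Fan norm, the other Schatten norms, and the sum of the Euclidean norms of the rows (Yuan and Lin, 2006). So is a sum of Ky Fan norms of blocks of rows, which arises in additive factor models.

Let $\widehat\sigma^2=\sigma^2$ if the variance is known. Otherwise assume $n>p$ and let

$$\widehat\sigma^2=\frac{|Y-X\widehat B^{\rm LS}|^2}{(n-p)q+2}.$$

For a constant $c>0$, define $\widehat B_c$ as follows.

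1. If $|X\widehat B^{\rm LS}|^2\le c\widehat\sigma^2$, return $0$, which solves (2) for large $\lambda$.
2. Otherwise return $\widehat B(\lambda)$, where $\lambda$ solves
$$\operatorname{trace}\big\{Y'X\big(\widehat B^{\rm LS}-\widehat B(\lambda)\big)\big\}=c\widehat\sigma^2. \tag{3}$$

The left side of (3) is monotone in $\lambda$, so the equation can be solved by bisection. For an invariant norm and $p=1$, $\widehat B_c$ is the positive-part James–Stein estimate.

**Theorem 1** *Suppose that $q\ge3$, the norm is invariant and $0<c\le2(q-2)$. Then $\widehat B_c$ dominates least squares for every design, whether the variance is known or estimated.*

We first put the problem in canonical form. By scaling, take $\sigma=1$. Let $X=Q\Lambda^{1/2}V_X'$ be the thin singular value decomposition, and put

$$y=Q'Y=\mu+z,\qquad \mu=Q'XB,\qquad N(x)=\min\{\|B\|:Q'XB=x\}.$$

Here $z$ is a $p\times q$ standard Gaussian matrix and $N$ is a norm. Let $K$ be the unit ball of its dual, and let $\Pi$ be the Euclidean projection onto $K$. The fit $\widehat\mu=Q'X\widehat B(\lambda)$ is unique, and

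$$\widehat\mu=y-r,\qquad r=r(y,\lambda)=\lambda\Pi(y/\lambda),\qquad \langle\widehat\mu,r\rangle=\lambda N(\widehat\mu). \tag{4}$$

For a Lipschitz map $y\mapsto\widehat r(y)$, the identity of Stein (1981) gives

$$pq-\mathbb E|y-\widehat r(y)-\mu|^2=\mathbb E\big\{2\operatorname{div}\widehat r-|\widehat r|^2\big\}. \tag{5}$$

Call $(y,\lambda)$ *regular* if $y\neq0$ and $\Pi$ is differentiable at $y/\lambda$, and denote that derivative by $J$. By Rademacher's theorem, $\Pi$ is differentiable almost everywhere. It is the $1$-Lipschitz gradient of a convex function, so $J$ is self-adjoint and $0\preceq J\preceq I$. It is constant along outward normal rays, so $J\widehat\mu=0$. Thus

$$Jy=Jr,\qquad \frac{\partial r}{\partial y}=J,\qquad \lambda\frac{\partial r}{\partial\lambda}=r-Jr. \tag{6}$$

We shall use two quantities in $[0,1]$,

$$\rho=\frac{|r|^2}{\langle y,r\rangle}=\frac{|r|^2}{|r|^2+\lambda N(\widehat\mu)},\qquad \omega=\frac{\langle r,Jr\rangle}{|r|^2}.$$

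The following lemma is the main step. Its bounds do not involve the design.

**Lemma 1** *Suppose that the norm is invariant and $(y,\lambda)$ is regular. Then $M=y'r$ is symmetric positive semidefinite, $J(yA)=rA$ for every skew-symmetric $A$, and*

$$\operatorname{trace}J\ge(q-1)\rho+\omega. \tag{7}$$

*Moreover, for any $q\times q$ matrix $\Sigma\succeq0$, the operator $J_\Sigma:x\mapsto J(x\Sigma)$ satisfies*

$$\operatorname{trace}J_\Sigma\ge\{\operatorname{trace}\Sigma-\sigma_1(\Sigma)\}\rho. \tag{8}$$

*Proof.* For orthogonal $O$ we have $KO=K$. Since $r$ maximizes $\langle\widehat\mu,\cdot\rangle$ over $\lambda K$, it follows that $\operatorname{trace}(\widehat\mu'rO)\le\operatorname{trace}(\widehat\mu'r)$ for all $O$. Hence $\widehat\mu'r$ is symmetric positive semidefinite, and so is $M=\widehat\mu'r+r'r$. Also $r(yO,\lambda)=r(y,\lambda)O$. Differentiating along $O=e^{tA}$ gives $J(yA)=rA$.

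Let $e_1,\dots,e_q$ be orthonormal eigenvectors of $M$ with eigenvalues $M_j$, and put $A_{jl}=e_je_l'-e_le_j'$ for $j<l$. For skew-symmetric $A$ and $\tilde A$,

$$\langle yA,J(y\tilde A)\rangle=\operatorname{trace}(A'M\tilde A),\qquad \langle y,J(yA)\rangle=\operatorname{trace}(MA)=0.$$

Therefore $J^{1/2}y$ and the matrices $J^{1/2}(yA_{jl})$ are mutually orthogonal. The latter have squared norms $M_j+M_l\le\operatorname{trace}M=\langle y,r\rangle$.

The trace of a positive semidefinite operator is at least the sum of its Rayleigh quotients over an orthogonal family. Hence

$$\operatorname{trace}J\ge\sum_{j<l}\frac{|rA_{jl}|^2}{M_j+M_l}+\frac{|Jr|^2}{\langle r,Jr\rangle}\ge\frac{\sum_{j<l}|rA_{jl}|^2}{\langle y,r\rangle}+\omega.$$

A term with zero denominator has zero numerator and is omitted. The last step uses $\langle r,Jr\rangle^2\le|r|^2|Jr|^2$. Direct computation gives

$$\sum_{j<l}A_{jl}\Sigma A_{jl}'=(\operatorname{trace}\Sigma)I-\Sigma, \tag{9}$$

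and the case $\Sigma=I$ yields (7).

For (8), apply the same argument to $x\mapsto J^{1/2}\{(J^{1/2}x)\Sigma\}$, which has the same trace as $J_\Sigma$. This gives $\operatorname{trace}J_\Sigma\ge\sum_{j<l}\langle rA_{jl},rA_{jl}\Sigma\rangle/\langle y,r\rangle$, and (9) completes the proof. ▮

Next we account for the dependence of $\lambda$ on the data. With known variance, (3) reads $\langle y,r(y,\lambda)\rangle=c$. Let $r_c(y)$ be the resulting residual, with $r_c(y)=y$ when $|y|^2\le c$. Note that $|r_c|^2\le c$. The following lemma holds for any norm and is proved in the Appendix.

**Lemma 2** *If $|y|^2>c$, the equation $\langle y,r(y,\lambda)\rangle=c$ has a unique solution $\lambda$. The map $r_c$ is Lipschitz, and $|r_c(y)|/c$ is nonincreasing in $c$. For almost every $y$ with $|y|^2>c$, the pair $(y,\lambda)$ is regular and*

$$\operatorname{div}r_c=\operatorname{trace}J-\frac{|r|^2-|Jr|^2}{c-\langle r,Jr\rangle}\ge\operatorname{trace}J-\rho(1+\omega). \tag{10}$$

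It remains to convert a bound on the divergence into a bound on the risk.

**Lemma 3** *Let $0<a<pq$. Suppose that for every $c>0$ we have $\operatorname{div}r_c\ge a\rho$ almost everywhere on $\{|y|^2>c\}$. Then $\widehat B_c$ dominates least squares for $0<c\le2a$, whether the variance is known or estimated. If it is known,*

$$\frac{R(\widehat B_c)}{\sigma^2}\le pq-\frac{c(2a-c)}{pq+c+|XB|^2/\sigma^2}. \tag{11}$$

*Proof.* Outside the ball $|y|^2\le c$ we have $\rho=|r_c|^2/c$, and inside it $\operatorname{div}r_c=pq$. So for every $c>0$, almost everywhere,

$$2\operatorname{div}r_c-|r_c|^2\ge c(2a-c)h(y,c),\qquad h(y,c)=|r_c(y)|^2/c^2, \tag{12}$$

with strict inequality inside the ball. By (5), this proves dominance for known variance.

Outside the ball, $h\ge1/|y|^2$ by the Cauchy–Schwarz inequality. Inside it, the left side of (12) is at least $2a-c$. In both cases the left side is at least $c(2a-c)/(|y|^2+c)$, and Jensen's inequality gives (11).

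For estimated variance, put $f=(n-p)q$ and $\widehat c=c\widehat\sigma^2$. Then $\widehat c$ is distributed as $c\chi^2_f/(f+2)$ and is independent of $y$. Condition on $\widehat c$, apply (5) and (12), and use that $h$ is nonincreasing in its second argument:

$$pq-R(\widehat B_c)>\mathbb E\{\widehat c(2a-\widehat c)h(y,\widehat c)\}\ge\mathbb E\{\widehat c(2a-\widehat c)\}\,\mathbb Eh(y,2a).$$

The first factor on the right equals $c(2a-c)f/(f+2)\ge0$. ▮

*Proof of Theorem 1.* By (7) and (10), $\operatorname{div}r_c\ge(q-2)\rho+\omega(1-\rho)\ge(q-2)\rho$. Apply Lemma 3 with $a=q-2$. ▮

## 3 Ky Fan Norm

Theorem 1 allows $c$ to be of order $q$. For the Ky Fan norm and a well conditioned design, $c$ can be of order $pq$. Let $T=\Lambda^{-1}$ have eigenvalues $\tau_1\ge\dots\ge\tau_p$, and put

$$m=\min\{p,q\},\qquad D_0=pq-\frac{m(m+1)}2.$$

Define an effective dimension by

$$D=\begin{cases}D_0\,\dfrac{\big(\sum_i\tau_i^{1/2}\big)^2}{p\sum_i\tau_i},&p\le q,\\[3mm] \dfrac{1}{D_0\tau_1}\Big(q\sum_{i\le p}\tau_i^{1/2}-\dfrac{q+1}2\sum_{i\le q}\tau_i^{1/2}\Big)^2,&p>q.\end{cases} \tag{13}$$

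In both cases $D_0/\kappa\le D\le D_0$.

**Theorem 2** *For the Ky Fan norm and any design with $D>2$, $\widehat B_c$ dominates least squares when $0<c\le2(D-2)$, whether the variance is known or estimated. If it is known, (11) holds with $a=D-2$.*

For this norm, $N(x)=\|T^{1/2}x\|_*$ and $K=\{T^{1/2}G:\sigma_1(G)\le1\}$. Write $b=T^{1/2}\widehat\mu$ and $r=\lambda T^{1/2}G$. By (4), $G$ is a subgradient of $\|\cdot\|_*$ at $b$. Hence there are orthonormal bases $(u_i)$ of $R^p$ and $(v_j)$ of $R^q$ with

$$b=\sum_{i\le m}\theta_iu_iv_i',\qquad G=\sum_{i\le m}\gamma_iu_iv_i',$$

where $\theta_1\ge\dots\ge\theta_m\ge0$, $0\le\gamma_i\le1$, and $\gamma_i=1$ whenever $\theta_i>0$. Set $\theta_i=\gamma_i=0$ for $i>m$. Put $a_i=u_i'T^{1/2}u_i$ and $t_i=u_i'Tu_i$ for $i\le p$, and $t_i=0$ for $i>p$.

**Lemma 4** *At a regular point, for $i\le p$, $j\le q$ and $i\ne j$, the matrix $F=u_iv_j'$ satisfies*

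$$\langle F,JF\rangle\ge\frac{\lambda a_i^2}{h_{ij}},\qquad h_{ij}=\lambda(t_i+\gamma_i^2\gamma_j^2t_j)+\theta_i+\theta_j.$$

*Proof.* We use the classical Möbius flow of the matrix unit ball. For $t$ near zero, let $G(t)$ solve $\dot G=F-GF'G$ with $G(0)=G$. The matrix $Z=I-G'G$ satisfies $\dot Z=-ZF'G-G'FZ$, so $Z(t)$ is congruent to $Z(0)\succeq0$. Hence the curve $r(t)=\lambda T^{1/2}G(t)$ stays in $\lambda K$.

At $t=0$ we have $F'GF'=0$, so

$$\dot G=u_iv_j'-(Gv_j)(G'u_i)',\qquad \ddot G=-FF'G-GF'F.$$

Since $i\ne j$, it follows that

$$\langle F,\dot r\rangle=\lambda a_i,\qquad\langle\widehat\mu,\dot r\rangle=0,\qquad|\dot r|^2-\langle\widehat\mu,\ddot r\rangle=\lambda h_{ij}.$$

The function $\phi(y)=\max_{x\in\lambda K}\{\langle y,x\rangle-|x|^2/2\}$ has gradient $r$, and Hessian $J$ at a regular point. For any real $\beta$,

$$\phi(y+\beta tF)\ge\langle y+\beta tF,r(t)\rangle-|r(t)|^2/2,$$

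and the two sides agree to first order at $t=0$. Comparing second order terms gives

$$\beta^2\langle F,JF\rangle\ge2\beta\lambda a_i-\lambda h_{ij}.$$

Now take $\beta=h_{ij}/a_i$. ▮

*Proof of Theorem 2.* For $i\ne j$, let $w_{ij}=1/2$ if $i,j\le m$, and $w_{ij}=1$ otherwise. Lemma 4 and the Cauchy–Schwarz inequality give

$$S:=\sum_{i\ne j}\langle u_iv_j',J(u_iv_j')\rangle\ge\lambda\frac{\big(\sum_{i\ne j}w_{ij}a_i\big)^2}{\sum_{i\ne j}w_{ij}^2h_{ij}}.$$

Let $\tau=\operatorname{trace}T$ if $p\le q$, and $\tau=q\tau_1$ if $p>q$. In both cases $|r|^2\le\lambda^2\tau$. Since $N(\widehat\mu)=\sum_i\theta_i$,

$$\sum_{i\ne j}w_{ij}^2h_{ij}\le\Big(\frac{m-1}2+|p-q|\Big)\{\lambda\tau+N(\widehat\mu)\}=\frac{D_0}m\{\lambda\tau+N(\widehat\mu)\}.$$

If $p\le q$, then $\sum w_{ij}a_i=(D_0/p)\operatorname{trace}T^{1/2}$. If $p>q$, then

$$\sum w_{ij}a_i=q\operatorname{trace}T^{1/2}-\frac{q+1}2\sum_{i\le q}a_i,\qquad\text{and}\qquad\sum_{i\le q}a_i\le\sum_{i\le q}\tau_i^{1/2}.$$

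In both cases, by (13),

$$S\ge D\,\frac{\lambda\tau}{\lambda\tau+N(\widehat\mu)}\ge D\rho. \tag{14}$$

Since $\operatorname{trace}J\ge S$, (10) gives $\operatorname{div}r_c\ge(D-2)\rho$. Apply Lemma 3. ▮

## 4 Orthogonal Design

To see how far $c$ can be increased, we examine the risk at strong signals. The next lemma holds for any norm.

**Lemma 5** *Let $\sigma=1$ be known, and suppose that $N$ is twice continuously differentiable near $\mu_0\ne0$. Along $\mu=t\mu_0$,*

$$\lim_{t\to\infty}t^2\{pq-R(\widehat B_c)\}=\frac{c|\nabla N|^2}{N^2}\Big\{2\Big(\frac{N\Delta N}{|\nabla N|^2}-1\Big)-c\Big\},$$

*where $N$, its gradient and its Laplacian are evaluated at $\mu_0$.*

*Proof.* The integrand in (5) is bounded, so the event $|z|>\sqrt t$ contributes $o(t^{-2})$. All limits below are uniform on its complement.

Since $|r|^2\le c$, we have $\widehat\mu/t\to\mu_0$ and $r=\lambda\nabla N(\widehat\mu)$. The equation $\langle y,r\rangle=c$ then gives $t\lambda\to c/N$. Differentiating $y=\widehat\mu+\lambda\nabla N(\widehat\mu)$ at fixed $\lambda$ gives $J=\lambda H(I+\lambda H)^{-1}$, where $H=t^{-1}\nabla^2N(\widehat\mu/t)$. Hence

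$$J\to0,\qquad t^2\operatorname{trace}J\to c\Delta N/N,\qquad t^2|r|^2\to c^2|\nabla N|^2/N^2.$$

Substituting in the equality in (10) and then in (5) proves the lemma. ▮

**Corollary 1** *For the Ky Fan norm, an orthogonal design and known variance, $\widehat B_c$ dominates least squares if and only if $0<c\le2pq-m(m+1)-2$.*

*Proof.* We may take $T=I$. Then $r$ lies in the span of the $u_iv_i'$, and so is orthogonal to every $u_iv_j'$ with $i\ne j$. By (14), $\operatorname{trace}J\ge D_0\rho+\omega$. By (10), Lemma 3 applies with $a=D_0-1$ whenever this is positive.

Conversely, let $\mu_0$ have all $m$ singular values equal to one. Such matrices form a manifold of dimension $D_0$. Near $\mu_0$, $\nabla N$ is the polar factor, which is the nearest point of this manifold. Its derivative at $\mu_0$ is therefore the projection onto the tangent space, and $\Delta N=D_0$. Since $N=|\nabla N|^2=m$, the limit in Lemma 5 is negative for $c>2(D_0-1)$. ▮

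Under an orthogonal design, as long as the fit has full rank, it subtracts $c/\|y\|_*$ from each singular value of $y$. This is the form of nuclear norm shrinkage studied by Li, Matsuda and Komaki (2023), and the sufficiency in Corollary 1 is a thresholded variant of their minimaxity result. Its role here is to show that the range in Theorem 2 falls short of the exact one by only $2$ in this case.

Lemma 5 also shows that invariance cannot be dropped from Theorem 1. For a polyhedral penalty, $N$ is linear near some $\mu_0$, so the limit is negative for every $c>0$ and every design. This applies to the entrywise Lasso and to the $\ell_\infty$ row penalty of Turlach, Venables and Wright (2005), the alternative that Yuan et al. (2007) set aside.

## 5 Rank Adaptation

Rule (3) shrinks little when the signal is strong, even if the signal has low rank. We now show that an arbitrary tuning method, such as generalized cross validation, can be safeguarded so that it dominates least squares and keeps its accuracy on low rank models. In this section the penalty is the Ky Fan norm and the variance is known. We scale so that $\sigma=1$ and $I\preceq T\preceq\kappa I$.

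Let $s(x)$ be the Frobenius distance from $x$ to the matrices of rank at most $k$. We first construct a rule whose gain does not vanish along these matrices.

**Lemma 6** *Suppose that $1\le k\le m-3$, and let $\lambda_0(y)=[8m\kappa^2\{1+s(y)\}]^{-1}$. Then $|r(y,\lambda_0)|\le1/4$ and*

$$pq-R\{\widehat B(\lambda_0)\}\ge\frac1{64m\kappa^3\{1+s(\mu)+\sqrt{pq}\}^2}.$$

*Proof.* Write $\lambda=\lambda_0(y)$ and $s=s(y)$. We have

$$|r|^2\le\lambda^2m\kappa=\frac{\lambda}{8\kappa(1+s)}\le\frac1{16}. \tag{15}$$

If $w=y/\lambda$, then $\lambda\{1+\lambda s(w)\}=1/(8m\kappa^2)$, so $y$ is a locally Lipschitz function of $w$. Such maps preserve null sets, so $(y,\lambda)$ is regular for almost every $y$. Also, almost everywhere, $\nabla s=y_\perp/s$, where $y_\perp$ is $y$ minus its best rank $k$ approximation. By (6), the locally Lipschitz map $\widehat r(y)=r\{y,\lambda_0(y)\}$ has bounded derivative, and

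$$\operatorname{div}\widehat r=\operatorname{trace}J-\frac{\langle r-Jr,y_\perp\rangle}{s(1+s)}. \tag{16}$$

Form the matrices $A_{jl}$ of Lemma 1 from the right singular vectors $e_1,\dots,e_q$ of $y$. For $k<j<l\le q$, the $yA_{jl}$ are mutually orthogonal and have norm at most $s$. Moreover,

$$\langle yA_{jl},J(yA_{jl})\rangle=e_j'Me_j+e_l'Me_l,\qquad\sum_{j>k}e_j'Me_j=\langle r,y_\perp\rangle\ge0.$$

Hence $\operatorname{trace}J\ge(q-k-1)\langle r,y_\perp\rangle/s^2\ge2\langle r,y_\perp\rangle/s^2$. Also $|Jr|\le|r|\operatorname{trace}J\le\frac14\operatorname{trace}J$. So (16) gives $\operatorname{div}\widehat r\ge\frac14\operatorname{trace}J$.

Next we bound the trace from below, in the notation of Section 3. Let $U$, $V$ and $\Theta$ collect the singular vectors and values of $b$ with $\theta_i>0$. Since $T^{1/2}y=b+\lambda TG$,

$$U'T^{1/2}yV=\Theta+\lambda U'TU\succeq\Theta.$$

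Thus $\theta_i\le\sigma_i(T^{1/2}y)\le\sqrt\kappa\,s$ for $i>k$. Lemma 4 with $(i,j)=(m-1,m)$ now gives

$$\operatorname{trace}J\ge\frac{\lambda}{2\kappa(1+s)}.$$

Together with (15), this yields

$$2\operatorname{div}\widehat r-|\widehat r|^2\ge\frac{\lambda}{8\kappa(1+s)}=\frac1{64m\kappa^3(1+s)^2}.$$

The lemma follows from (5), the bound $s(y)\le s(\mu)+|z|$ and Jensen's inequality. ▮

Now put $d=pq$, $\delta=1/20$ and $k=\lfloor m/3200\rfloor$. Let $\widetilde B$ be (2) with any measurable choice of $\lambda$, and let $\widetilde\mu=Q'X\widetilde B$. Define the safeguarded estimate $\widehat B^{\rm S}$ as follows.

1. If $|y-\widetilde\mu|\le(1+\delta)\sqrt d$ and $s(\widetilde\mu)\le\delta\sqrt d$, return $\widetilde B$.
2. Otherwise return $\widehat B(\lambda_0)$.

**Theorem 3** *There are absolute constants $\eta,C>0$ with the following property. If $m\ge1/\eta$ and $\log\kappa\le\eta pq$, then $\widehat B^{\rm S}$ dominates least squares. If in addition $\operatorname{rank}(XB)\le\eta m$, then*

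$$P\big(\widehat B^{\rm S}\ne\widetilde B,\ |X(\widetilde B-B)|^2\le\eta pq\big)\le e^{-\eta pq},\qquad R(\widehat B^{\rm S})\le CR(\widetilde B)+Ce^{-\eta pq}.$$

*Proof.* Take $\eta\le1/3200$, to be reduced below. Let $\mathcal A$ be the event in Step 1, and let $\mu_k$ be a best rank $k$ approximation of $\mu$. Put $\zeta=\langle z,\mu-\mu_k\rangle/s(\mu)$, with $\zeta=0$ if $s(\mu)=0$, and

$$W=2\Big\{\sum_{i\le2k}\sigma_i^2(z)\Big\}^{1/2}+|\zeta|.$$

Then $W$ is a $3$-Lipschitz function of $z$, and $W\le3|z|$.

We use two standard facts (Davidson and Szarek, 2001). First, $\mathbb E\sigma_1(z)\le\sqrt p+\sqrt q$. Second, a $1$-Lipschitz function of $z$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The first gives $\mathbb EW\le2\delta\sqrt d+1\le3\delta\sqrt d$. By the second and $\mathbb E|z|\ge\sqrt d-1$, the event

$$\mathcal G=\{W\le4\delta\sqrt d,\ |z|\ge(1-\delta)\sqrt d\}$$

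fails with probability at most $2e^{-\eta_1d}$, for an absolute $\eta_1>0$.

On $\mathcal A$, let $x$ be a best rank $k$ approximation of $\widetilde\mu$, and put $L=|x-\mu|$. Then $s(\mu)\le L$, $|x-\mu_k|\le2L$ and $\operatorname{rank}(x-\mu_k)\le2k$. Hence $\langle z,x-\mu\rangle\le LW$. Expanding $|y-x|^2\le(1+2\delta)^2d$ gives

$$(L-W)^2\le W^2+(1+2\delta)^2d-|z|^2. \tag{17}$$

On $\mathcal A\cap\mathcal G$, (17) yields $|\widetilde\mu-\mu|\le L+\delta\sqrt d\le0.84\sqrt d$. The fit at $\lambda_0$ has error at least $|z|-1/4$, which is larger. So accepting $\widetilde B$ can increase the loss only on $\mathcal A\setminus\mathcal G$.

On all of $\mathcal A$, (17) shows that both $|\widetilde\mu-\mu|$ and $1+s(\mu)$ are at most $2W+2\sqrt d$. By the Cauchy–Schwarz inequality,

$$R(\widehat B^{\rm S})-R\{\widehat B(\lambda_0)\}\le\frac{\mathbb E\{(6|z|+2\sqrt d)^4\,1_{\mathcal G^c}\}}{\{1+s(\mu)\}^2}\le\frac{C_1d^2e^{-\eta_1d/2}}{\{1+s(\mu)\}^2},$$

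with $C_1$ absolute. By Lemma 6,

$$pq-R\{\widehat B(\lambda_0)\}\ge\frac1{256d^2\kappa^3\{1+s(\mu)\}^2}.$$

Since $\kappa\le e^{\eta d}$ and $d\ge\eta^{-2}$, the second bound exceeds the first for every $\mu$ once $\eta$ is small enough. This proves dominance.

Now suppose $\operatorname{rank}\mu\le\eta m$, so that $\operatorname{rank}\mu\le k$. The event $|z|\le(1+\delta/2)\sqrt d$ fails with probability at most $e^{-d/3200}$. On this event, $|\widetilde\mu-\mu|\le\delta\sqrt d/2$ implies $\mathcal A$, which proves the probability bound. On the same event, if $\mathcal A$ fails, the loss of $\widehat B^{\rm S}$ is at most

$$(|z|+1)^2\le4d\le16\delta^{-2}|\widetilde\mu-\mu|^2.$$

Rejections outside this event add at most $C_2de^{-d/6400}$ to the risk, again by the Cauchy–Schwarz inequality. Reducing $\eta$ if necessary completes the proof. ▮

In particular, dominance can be added to the known rank-adaptive bound on every design.

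**Corollary 2** *Suppose that $q\ge3$ and $\sigma^2$ is known. For every design there is a tuning rule for the Ky Fan norm estimate such that, for all $B$,*

$$R(\widehat B)<pq\sigma^2\qquad\text{and}\qquad R(\widehat B)\le C\kappa\sigma^2(p+q)\max\{\operatorname{rank}(XB),1\},$$

*where $C$ is an absolute constant.*

*Proof.* If $m<1/\eta$ or $\log\kappa>\eta pq$, then $pq\le\kappa(p+q)/\eta$, and the rule of Theorem 1 suffices. Otherwise use $\widehat B^{\rm S}$, with $\widetilde B$ taken at $\lambda=\sqrt p+\sqrt q$. Let $\ell=\operatorname{rank}\mu$. If $\ell>\eta m$, the second inequality follows from the first. By Theorem 3, it remains to bound $R(\widetilde B)$. This is the known bound, which we verify by the argument of Oymak and Hassibi (2016).

Let $U$ and $V$ now hold the $\ell$ left and right singular vectors of $T^{1/2}\mu$. Let $P_1$ be the orthogonal projection onto $T^{1/2}(\operatorname{span}U)^\perp$, and put

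$$z_0=P_1z(I-VV'),\qquad\beta=\min\{1,\lambda/\sigma_1(z)\},\qquad g=\lambda T^{1/2}UV'+\beta z_0.$$

The matrix $\beta T^{-1/2}z_0/\lambda$ has spectral norm at most one, columns orthogonal to $U$ and rows orthogonal to $V$. Hence $g\in\lambda\partial N(\mu)$, and the fit at the data $\mu+g$ is $\mu$. Since the fit is $1$-Lipschitz in the data,

$$|\widetilde\mu-\mu|\le|z-g|\le|z-z_0|+\sqrt m\{\sigma_1(z)-\lambda\}_++\lambda\sqrt{\kappa\ell}.$$

The three terms have second moments at most $\ell(p+q)$, $2m$ and $2\kappa\ell(p+q)$. Therefore $R(\widetilde B)\le12\kappa(p+q)\max\{\ell,1\}$. ▮

## 6 Correlated Errors

Suppose now that the rows of $E$ are independent $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and that both (2) and the risk remain unweighted. The condition below is the one found by Bock (1975) for spherically symmetric estimates of a single mean vector. Let $\nu=\max_{x\in K}|x|$. For the Ky Fan norm, $\nu^2=\tau_1+\dots+\tau_m$.

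**Theorem 4** *Suppose that the norm is invariant and $0<c<2\{\operatorname{trace}\Sigma-2\sigma_1(\Sigma)\}$. For every design and every $B$, the estimate (2) with $\lambda=c/(\nu|X\widehat B^{\rm LS}|)$ has risk strictly below the least squares risk $p\operatorname{trace}\Sigma$.*

*Proof.* Here $\lambda=c/(\nu|y|)$. The map $y\mapsto y/\lambda$ is a diffeomorphism away from zero, so $(y,\lambda)$ is regular for almost every $y$. By (6), the residual $\widehat r$ has derivative

$$x\mapsto Jx-(r-Jr)\langle y,x\rangle/|y|^2.$$

Since $|r-Jr|\le|r|\le|y|$, the map $\widehat r$ is Lipschitz. By Stein's identity, the reduction in risk is the expectation of

$$2\operatorname{trace}J_\Sigma-\frac{2\langle(r-Jr)\Sigma,y\rangle}{|y|^2}-|r|^2.$$

Now use (8), together with $\rho\ge|r|/|y|$ and $|r|\le\lambda\nu=c/|y|$. The expression is at least

$$\{2\operatorname{trace}\Sigma-4\sigma_1(\Sigma)-c\}\,|r|/|y|,$$

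which is positive almost surely. ▮

This rule requires only a positive lower bound on $\operatorname{trace}\Sigma-2\sigma_1(\Sigma)$, and no other knowledge of $\Sigma$.

## 7 Discussion

Invariance to orthogonal transformations of the responses has a decision-theoretic consequence. With independent Gaussian errors of common variance and three or more responses, the solution path of any invariant norm penalty contains an estimate that dominates least squares, however collinear the predictors are. Equation (3) locates one such estimate. For the Ky Fan norm with known variance, dominance is also compatible with the usual rank-adaptive rate.

Several questions remain open. The constants in Section 5 are far too conservative for practice, so that section establishes compatibility rather than a working procedure. We have not determined whether generalized cross validation dominates least squares without a safeguard. We have also not treated a completely unknown error covariance, or losses other than the prediction error at the given design.

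## Appendix – Proof of Lemma 2

The function $\psi(y,\lambda)=\langle y,r(y,\lambda)\rangle$ is locally Lipschitz for $\lambda>0$. At regular points, (4) and (6) give

$$\lambda\frac{\partial\psi}{\partial\lambda}=\psi-\langle r,Jr\rangle\ge\lambda N(\widehat\mu),\qquad\lambda\frac{\partial}{\partial\lambda}\log\frac{|r|}{\psi}=(1-\omega)-(1-\omega\rho)\le0.$$

By Fubini's theorem, these inequalities can be integrated in $\lambda$ for almost every $y$. By continuity, the integrated inequalities hold for every $y\ne0$.

Thus $\psi$ increases from $0$ to $|y|^2$, with slope locally bounded away from zero as long as $\widehat\mu\ne0$. So for $|y|^2>c$ the solution $\lambda_c(y)$ is unique and locally Lipschitz in $y$. The second inequality shows that $|r_c(y)|/c$ is nonincreasing for $c\le|y|^2$. For larger $c$ it equals $|y|/c$, which is decreasing.

If $w=y/\lambda_c(y)$, then $y=\{c/\langle w,\Pi(w)\rangle\}^{1/2}w$. This is a locally Lipschitz function of $w\ne0$, and so maps null sets to null sets. Hence $(y,\lambda_c(y))$ is regular for almost every $y$ with $|y|^2>c$. Since $\nabla_y\psi=r+Jr$, implicit differentiation shows that almost everywhere on this set $r_c$ has derivative

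$$x\mapsto Jx-(r-Jr)\frac{\langle r+Jr,x\rangle}{c-\langle r,Jr\rangle}. \tag{18}$$

Taking the trace gives the equality in (10). Since $|Jr|\ge\omega|r|$ and $\rho<1$, the subtracted term is at most

$$\frac{\rho(1-\omega^2)}{1-\omega\rho}\le\rho(1+\omega).$$

It remains to show that $r_c$ is globally Lipschitz. Put $e=\langle r,(I-J)r\rangle$. Then $|r-Jr|^2\le e\le c-\langle r,Jr\rangle$, so the operator (18) has norm at most $1+2|r|/\sqrt e$. Since $(I-J)\widehat\mu=\widehat\mu$, the Cauchy–Schwarz inequality for the form $I-J$ gives

$$\sqrt e\ge\frac{\langle r,\widehat\mu\rangle}{|\widehat\mu|}\ge\lambda\min_{|x|=1}N(x).$$

As $|r|\le\lambda\max_{x\in K}|x|$, the derivative is bounded outside the ball $|y|^2\le c$. Finally, outside the ball $|\widehat\mu|^2\le\langle y,\widehat\mu\rangle=|y|^2-c$, so $r_c$ is continuous across its boundary. Since $r_c$ is the identity inside, it is Lipschitz. ▮
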